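# Error Bounds and Interpolation Points for Dominant Subspace Reduction of Linear Structured Parametric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dominant subspace method of Benner, Goyal and Pontes Duff reduces a linear structured parametric system by sampling it at many interpolation points and truncating two singular value decompositions. It comes with neither an error bound nor a rule for choosing the points. In this paper, we supply both, after regularizing the reduced equations. Let $\bar\sigma_{r+1}$ be the supremum of the $(r+1)$st singular value over all lists of at most $17r$ points, and let $\varepsilon>\bar\sigma_{r+1}$. Assuming only that the sampled quantities are bounded, we show that a greedy algorithm finds fewer than $16r$ points and a Tikhonov-regularized model with at most $r$ unknowns whose error, at every frequency and parameter considered, is at most $13\varepsilon$ times the norm of the coefficient functions. No stability constant enters. For dissipative systems, a one-sided variant preserves structure and dissipativity, with a similar bound in terms of one-sided singular values. For prescribed points, we bound the expected total error of a random Petrov-Galerkin projection at those points by a sum of trailing singular values. Finally, we show that for general stable time-delay systems, no method can combine a bound in the two-sided singular values with a stable reduced system of the same structure and bounded order.

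## 1. Introduction

This paper concerns the approximation of transfer functions

$$
H(x)=\mathcal C(x)\mathcal K(x)^{-1}\mathcal B(x),\qquad \mathcal K(x)=\sum_{i=1}^l\kappa_i(x)A_i, \tag{1.1}
$$

where $x=(s,\mathbf p)$ collects the frequency and the parameters, $A_i\in\mathbb C^{n\times n}$, and the $\kappa_i$ are scalar functions. The point $x$ ranges over a set $\mathcal D$ on which $\mathcal K(x)$ is invertible. The matrix functions $\mathcal B$ and $\mathcal C$ are arbitrary. Throughout, $\varphi$ is a scalar function with

$$
|\varphi(x)|\ge\|\kappa(x)\|:=\Big(\sum_i|\kappa_i(x)|^2\Big)^{1/2},\qquad x\in\mathcal D. \tag{1.2}
$$

As an illustration, a vibrating structure with one stiffness parameter has $\mathcal K=s^2A_1+sA_2+A_3+pA_4$. On a bounded range of $s$ and $p$, we may take $\varphi$ constant. If the damping is light, $\mathcal K^{-1}$ is very large near the resonances. A projection of $\mathcal K$ may even be singular where $\mathcal K$ is not. Estimates that contain either inverse therefore say little.

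For stable first-order systems, balanced truncation has an error of at most twice the sum of the neglected Hankel singular values [10]. Its extensions to second-order, time-delay and integro-differential systems [20, 13, 6] do not come with such a bound. Interpolatory projection preserves the structure (1.1) [2], but the interpolation points must be supplied. Benner, Goyal and Pontes Duff [4] combined it with the Loewner framework [15]. Their method, called DROP, uses many points and compresses the resulting bases with two SVDs. They argue that the numerical rank of these decompositions is the order of a good reduced system, and they name the choice of the points as an open problem.

Adaptive choices have been proposed in [9, 18] and, for DROP, in [19]. The error estimates in [9, 18] are a posteriori and involve the inverse of the system matrix. Greedy reduced basis methods have a priori rates [5]; see [3] for their use in the frequency domain. Their constants depend on coercivity or inf-sup constants, and noncoercive problems need additional stabilization [7]. We know of no bound for the error of DROP in terms of its singular values alone. Example 2.2 shows that none exists unless the method is modified.

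We prove that a small modification is enough. Let $\bar\sigma_{r+1}$ be the supremum of the $(r+1)$st DROP singular value over all lists of at most $17r$ points. If the sampled quantities are bounded and $\varepsilon>\bar\sigma_{r+1}$, a greedy algorithm ends with fewer than $16r$ points and reduced matrices of size at most $r\times r$. When the reduced equations are solved with Tikhonov regularization,

$$
\|H(x)-\hat H(x)\|\le 13\,\varepsilon\,|\varphi(x)|\qquad\text{for all }x\in\mathcal D .
$$

The constant is the same for every structure, dimension and number of parameters. This model need not be stable. For dissipative systems, a one-sided variant gives a dissipative system of the same structure, with a bound in terms of the one-sided singular values.

The proofs borrow ideas from matrix approximation. Skeleton approximations with a regularized core go back to [11], and entrywise bounds with an absolute constant were obtained from oversampled submatrices of large volume in [17]. Exchange arguments for determinants are familiar from optimal design [14]. Those results treat one fixed matrix. Here the matrix to be inverted changes with $x$, and one list of points has to serve all $x$. We achieve this with a product of two regularized volumes, one for each SVD in DROP.

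The paper is organized as follows. Section 2 recalls DROP. Section 3 relates the volumes to the error and to the singular values. Section 4 contains the algorithm and the main theorems. Section 5 treats random projections, which preserve any structure. Section 6 discusses examples, including an obstruction to stability. We use the following notation.

- $\|\cdot\|$ is the Euclidean or spectral norm, $Z^\dagger$ is the pseudoinverse, and $\operatorname{Re}Z=(Z+Z^*)/2$.
- $\preceq$ is the positive semidefinite order. An empty determinant equals $1$.
- A *Gaussian* matrix has independent standard complex normal entries.

## 2. Preliminary Work

We recall DROP in its tangential form [4], with equal left and right points. A *node* is a triple $t=(x,b,c)$, where $x\in\mathcal D$ and $b,c$ are unit input and output directions. Its *snapshots* are

$$
v(t)=\mathcal K(x)^{-1}\mathcal B(x)b,\qquad w(t)=\mathcal K(x)^{-*}\mathcal C(x)^*c .
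$$

A list of $N$ nodes, with repetitions allowed, gives $V=[v(t_1),\dots,v(t_N)]$ and $W=[w(t_1),\dots,w(t_N)]$. For any two matrices $V,W$ with $n$ rows, put

$$
L_i=W^*A_iV,\qquad G_R=\sum_iL_i^*L_i,\qquad G_L=\sum_iL_iL_i^* . \tag{2.1}
$$

DROP computes the SVDs of the block column and the block row formed by the $L_i$. Equivalently, it diagonalizes $G_R$ and $G_L$. If $V_1$ and $W_1$ contain their leading orthonormal eigenvectors, it sets

$$
V_p=VV_1,\quad W_p=WW_1,\quad \hat{\mathcal K}=W_p^*\mathcal KV_p,\quad \hat{\mathcal B}=W_p^*\mathcal B,\quad \hat{\mathcal C}=\mathcal CV_p, \tag{2.2}
$$

and returns $\hat{\mathcal C}\hat{\mathcal K}^{-1}\hat{\mathcal B}$.

**Definition 2.1.** Let $\sigma_j(V,W)^2$ be the larger of the $j$th largest eigenvalues of $G_R$ and $G_L$, with $\sigma_j=0$ for $j>N$. For $r\ge1$, let

$$
\bar\sigma_{r+1}=\sup\{\sigma_{r+1}(V,W):\ V,W\text{ come from a list of at most }17r\text{ nodes}\}.
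$$

These numbers do not depend on the state coordinates, and $\bar\sigma_{n+1}=0$.

**Assumption 2.1.** The number $\Gamma=\sup_{t,t'}\big(\sum_i|w(t)^*A_iv(t')|^2\big)^{1/2}$ is finite.

This holds, for instance, if $\mathcal D$ is compact and all functions are continuous.

**Example 2.2.** Let $\mathcal D=\{0,1\}$, $\mathcal B=\mathcal C^T=(1,1)^T$, and

$$
\mathcal K(p)=(1-p)\begin{bmatrix}1&1\\1&-3\end{bmatrix}+p\begin{bmatrix}3&1\\1&1\end{bmatrix}.
$$

Using both points gives $V=W=I$ and $G_R=G_L=\begin{bmatrix}12&2\\2&12\end{bmatrix}$. The leading eigenvector is $(1,1)^T/\sqrt2$, so the DROP model of order one is $2/(3p)$. It has a pole at the interpolation point $p=0$, whereas $H(0)=1$.

## 3. Volumes, Singular Values and Reduced-Order Systems

Fix a tolerance $\varepsilon>0$ and put $\eta=4\varepsilon$. From now on, $V_1$ and $W_1$ contain the eigenvectors of $G_R$ and $G_L$ whose eigenvalues exceed $\varepsilon^2$. Their numbers $r_R$ and $r_L$ may differ, and may be zero.

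### 3.1. Regularized Reduced-Order Systems

For a node $(x,b,c)$, we replace the equation $\hat{\mathcal K}z=\hat{\mathcal B}b$ by the minimization of

$$
J(z)=\|z\|^2+\frac{\|\hat{\mathcal B}b-\hat{\mathcal K}z\|^2}{\eta^2|\varphi|^2}. \tag{3.1}
$$

The resulting transfer function is

$$
\hat H=\hat{\mathcal C}\big(\hat{\mathcal K}^*\hat{\mathcal K}+\eta^2|\varphi|^2I\big)^{-1}\hat{\mathcal K}^*\hat{\mathcal B}
=\begin{bmatrix}\hat{\mathcal C}&0\end{bmatrix}
\begin{bmatrix}\hat{\mathcal K}&\eta\varphi I\\-\eta\bar\varphi I&\hat{\mathcal K}^*\end{bmatrix}^{-1}
\begin{bmatrix}\hat{\mathcal B}\\0\end{bmatrix}. \tag{3.2}
$$

The second form follows by block elimination. Its two block rows are orthogonal, so all singular values of the block matrix are at least $\eta|\varphi|$.

**Remark 3.1.** Let $\mathcal S$ be the span of the $\kappa_i$ on $\mathcal D$. Suppose that $\varphi\in\mathcal S$, and that $u\bar{\mathcal S}\subseteq\mathcal S$ for some nowhere vanishing function $u$. Multiplying the second block row by $u$ shows that (3.2) has the structure (1.1), with the same $\kappa_i$ and order $r_L+r_R$.

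To analyze (3.2), we introduce the volumes

$$
D_R(V,W)=\det(I+\eta^{-2}G_R),\qquad D_L(V,W)=\det(I+\eta^{-2}G_L),\qquad D=D_RD_L .
$$

They do not depend on the order of the columns, and they do not decrease when a column is appended. Indeed, a new column of $W$ adds a positive semidefinite matrix to $G_R$. A new column of $V$ borders $I+\eta^{-2}G_R$, with a Schur complement of at least $1$. The same argument applies to $D_L$.

### 3.2. Adding an Interpolation Point

We first show that a snapshot which adds little volume is represented well by the truncated basis, with bounded coefficients.

**Lemma 3.1.** *Let $W^+$ arise from $W$ by appending columns, let $v\in\mathbb C^n$, and put $\theta=D_R([V,v],W^+)/D_R(V,W)$. Then there is a vector $a\in\mathbb C^{r_R}$ with*

$$
\|a\|^2+\eta^{-2}\sum_i\|(W^+)^*A_i(v-V_pa)\|^2\le\tfrac{33}{16}(\theta-1).
$$

*Proof.* Let $F=I+\eta^{-2}G_R(V,W)$, $F^+=I+\eta^{-2}G_R(V,W^+)$, and $\theta'=\det F^+/\det F$. Since $F^+\succeq F$, the eigenvalues of $F^{-1}F^+$ are at least $1$. Their product is $\theta'$, and hence $F^+\preceq\theta'F$.

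Let $\alpha_0$ minimize

$$
q(\alpha)=\|\alpha\|^2+\eta^{-2}\sum_i\|(W^+)^*A_i(v-V\alpha)\|^2 .
$$

The number $1+q(\alpha)$ is the quadratic form of $I+\eta^{-2}G_R([V,v],W^+)$ at the vector $(-\alpha,1)$. Its minimum is the Schur complement of $F^+$ in that matrix. Thus

$$
q(\alpha_0)=\theta/\theta'-1,\qquad q(\alpha)=q(\alpha_0)+(\alpha-\alpha_0)^*F^+(\alpha-\alpha_0).
$$

Take $a=V_1^*\alpha_0$ and $\alpha=V_1a$. Then $\|\alpha-\alpha_0\|^2\le\|\alpha_0\|^2\le q(\alpha_0)$. Moreover, $\alpha-\alpha_0$ lies in the span of the neglected eigenvectors, on which $F\preceq\frac{17}{16}I$. Since $\theta'\ge1$,

$$
q(\alpha)\le\big(1+\tfrac{17}{16}\theta'\big)(\theta/\theta'-1)\le\tfrac{33}{16}(\theta-\theta')\le\tfrac{33}{16}(\theta-1).
$$

Finally, $V\alpha=V_pa$ and $\|\alpha\|=\|a\|$. ∎

The next lemma turns this into an error bound in which no inverse appears.

**Lemma 3.2.** *Let $t=(x,b,c)$ be a node. Let $V^+$ and $W^+$ arise from $V$ and $W$ by appending columns, among them $v(t)$ and $w(t)$, respectively. Let $\theta_R,\theta_L$ be the factors by which $D_R,D_L$ grow, and put $q_R=\frac{33}{16}(\theta_R-1)$ and $q_L=\frac{33}{16}(\theta_L-1)$. Then $\min J\le q_R$, and every $z\in\mathbb C^{r_R}$ satisfies*

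$$
|c^*(H(x)b-\hat{\mathcal C}(x)z)|^2\le\eta^2|\varphi(x)|^2\,q_L\,\big(1+J(z)\big). \tag{3.3}
$$

*Proof.* Write $v=v(t)$ and $w=w(t)$, and omit $x$. We apply Lemma 3.1 once as stated, and once to the matrices $A_i^*$ with $V$ and $W$ exchanged. By the monotonicity of the volumes, there are $a$ and $d$ such that $e=v-V_pa$ and $f=w-W_pd$ satisfy

$$
\|a\|^2+\eta^{-2}\sum_i\|(W^+)^*A_ie\|^2\le q_R,\qquad
\|d\|^2+\eta^{-2}\sum_i\|(V^+)^*A_i^*f\|^2\le q_L .
$$

By (1.2) and the Cauchy-Schwarz inequality, $\|Z^*\mathcal Ky\|^2\le|\varphi|^2\sum_i\|Z^*A_iy\|^2$ for all $Z$ and $y$, and likewise for $\mathcal K^*$. Since $\hat{\mathcal B}b-\hat{\mathcal K}a=W_1^*W^*\mathcal Ke$, the first estimate gives $J(a)\le q_R$. The second gives

$$
|f^*\mathcal Kv|^2+\|V_p^*\mathcal K^*f\|^2+\eta^2|\varphi|^2\|d\|^2\le\eta^2|\varphi|^2q_L . \tag{3.4}
$$

Using $c^*\mathcal C=w^*\mathcal K$ and $\mathcal Kv=\mathcal Bb$, we obtain

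$$
c^*(Hb-\hat{\mathcal C}z)=w^*\mathcal K(v-V_pz)=f^*\mathcal Kv-f^*\mathcal KV_pz+d^*(\hat{\mathcal B}b-\hat{\mathcal K}z). \tag{3.5}
$$

The Cauchy-Schwarz inequality and (3.4) now yield (3.3). ∎

### 3.3. Removing an Interpolation Point

Conversely, a list that is much longer than its numerical rank contains a node which contributes little volume.

**Lemma 3.3.** *Let $V$ and $W$ have $N\ge16r$ columns each, where $r\ge1$, and suppose that $\sigma_{r+1}(V,W)\le\varepsilon$. Then, for some $j$, deleting the $j$th column of both matrices leaves at least half of $D$.*

*Proof.* Let $T$ be the block column of the matrices $\eta^{-1}L_i$, so that $D_R=\det(I+T^*T)=\det(I+TT^*)$. Put

$$
P=I-(I+T^*T)^{-1},\qquad Q=I-(I+TT^*)^{-1}.
$$

At most $r$ singular values of $T$ exceed $1/4$. Hence $\operatorname{tr}P=\operatorname{tr}Q\le r+N/16\le N/8$.

Deleting the $j$th column of $V$ multiplies $D_R$ by $1-P_{jj}$, by Cramer's rule. It also decreases $TT^*$, and so replaces $Q$ by some $Q'$ with $0\preceq Q'\preceq Q$. Deleting the $j$th column of $W$ then removes a set $I_j$ of $l$ rows. By Jacobi's identity for complementary minors, this multiplies $D_R$ by

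$$
\det(I-Q'[I_j,I_j])\ge1-\operatorname{tr}Q[I_j,I_j].
$$

The combined factor is at least $1-\ell_j^R$, where $\ell^R_j=P_{jj}+\operatorname{tr}Q[I_j,I_j]$. The sets $I_j$ partition the rows, so $\sum_j\ell_j^R\le N/4$.

In the same way, $D_L$ is multiplied by at least $1-\ell_j^L$, with $\ell_j^L\ge0$ and $\sum_j\ell^L_j\le N/4$. Some $j$ has $\ell^R_j+\ell^L_j\le1/2$, and then $(1-\ell_j^R)(1-\ell_j^L)\ge1/2$. ∎

## 4. Model-Order Reduction Algorithm

By Lemma 3.2, a node with a large error adds much volume. By Lemma 3.3, a long list can be shortened at a smaller loss of volume. Algorithm 4.1 alternates between these two operations.

> **Algorithm 4.1.** Regularized DROP with greedy interpolation points.
>
> **Input:** the system (1.1), the function $\varphi$, and a tolerance $\varepsilon>0$.
>
> 1. Start with the empty list of nodes.
> 2. Compute (2.2), keeping the singular values larger than $\varepsilon$, and form $\hat H$ as in (3.2).
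> 3. If some node satisfies $|c^*(H(x)-\hat H(x))b|>13\varepsilon|\varphi(x)|$, append any such node. Otherwise, stop.
> 4. While deleting some node leaves at least half of the current value of $D$, delete it. Return to step 2.
>
> **Output:** $\hat{\mathcal K},\hat{\mathcal B},\hat{\mathcal C}$ and $\hat H$.

### 4.1. A Uniform Error Bound

**Theorem 4.1.** *Let Assumption 2.1 hold, let $\varepsilon>0$, and let $r\ge1$ be any integer with $\bar\sigma_{r+1}\le\varepsilon$. For any choices made in steps 3 and 4, Algorithm 4.1 stops after appending at most*

$$
4r\log_2(1+5r\Gamma/\varepsilon) \tag{4.1}
$$

*nodes. The final list has fewer than $16r$ nodes, the reduced dimensions satisfy $r_L,r_R\le r$, and*

$$
\|H(x)-\hat H(x)\|\le13\,\varepsilon\,|\varphi(x)|\qquad\text{for all }x\in\mathcal D. \tag{4.2}
$$

*Under the conditions of Remark 3.1, $\hat H$ has a realization of order at most $2r$ with the structure of (1.1).*

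*Proof.* We first show that every appended node multiplies $D$ by more than $4$. Suppose that a node has $\theta_R\theta_L\le4$. Since both factors are at least $1$,

$$
\theta_L-1\le3,\qquad(\theta_R-1)(\theta_L-1)\le\big(\sqrt{\theta_R\theta_L}-1\big)^2\le1 . \tag{4.3}
$$

Lemma 3.2, applied to the minimizer of $J$, bounds the error at this node by

$$
4\varepsilon|\varphi|\sqrt{q_L+q_Lq_R}\le4\varepsilon|\varphi|\sqrt{\tfrac{99}{16}+\big(\tfrac{33}{16}\big)^2}<13\varepsilon|\varphi| .
$$

Hence step 3 does not select it.

Next, the length $N$ of the list is less than $16r$ whenever step 2 is reached. This is true initially. After step 3 we have $N\le16r$, and therefore $\sigma_{r+1}(V,W)\le\varepsilon$. If $N=16r$, Lemma 3.3 shows that step 4 deletes a node. In particular, $r_L,r_R\le r$ throughout.

Consider $\Phi=\log_2D-N$. It starts at $0$, grows by more than $1$ when a node is appended, and does not decrease in step 4. For each list that occurs, comparison with the Frobenius norm gives $\sigma_1\le N\Gamma\le17r\Gamma$. Thus

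$$
D\le(1+\sigma_1^2/\eta^2)^{2r}(17/16)^{2N}\le(1+5r\Gamma/\varepsilon)^{4r}\,2^N .
$$

So $\Phi$ never exceeds (4.1), which bounds the number of appended nodes. When the algorithm stops, the error is at most $13\varepsilon|\varphi(x)|$ for all $x,b,c$. This is (4.2). ∎

The integer $r$ is not an input of the algorithm. The reduced dimensions are the numerical ranks of the two DROP matrices at the selected points, as proposed in [4].

**Remark 4.1.** Replacing $\mathcal B,\mathcal C$ by $\rho\mathcal B,\rho\mathcal C$, for a positive function $\rho$, multiplies the snapshots by $\rho$ and the transfer function by $\rho^2$. With weighted snapshots, the right-hand side of (4.2) therefore becomes $13\varepsilon|\varphi|/\rho^2$. Here $\Gamma$ and $\bar\sigma_{r+1}$ refer to the weighted snapshots. The same applies to all bounds below.

**Remark 4.2.** The constant $13$ cannot be replaced by one that tends to zero as $r$ grows. Take $l=1$, $\kappa_1=\varphi=1$ and $\mathcal K=\mathcal B=\mathcal C=I_n$ with $n>2r$. The nuclear norm of $W^*V$ is at most $N$, so $\bar\sigma_{r+1}<17$. Every model of order at most $2r$ has error at least $1$.

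### 4.2. Dissipative Systems

If $\mathcal K$ has a positive semidefinite real part, a shift can replace the Tikhonov regularization. We combine it with a one-sided projection.

Adjoin $A_1^*,\dots,A_l^*$ to the matrices in (1.1), with zero coefficient functions. This changes neither $\mathcal K$ nor $\|\kappa\|$. Take $V=W=U$, where each column of $U$ is a snapshot of either kind, $v(t)$ or $w(t)$. Then

$$
G_R=G_L=\sum_{i=1}^l(L_i^*L_i+L_iL_i^*),\qquad L_i=U^*A_iU,
$$

so we may take $W_p=V_p$. Let $\bar\sigma^{\rm os}_{r+1}$ be the supremum of $\sigma_{r+1}(U,U)$ over all such $U$ with at most $17r$ columns. Define $\Gamma^{\rm os}$ as in Assumption 2.1, using all $2l$ matrices and all pairs of snapshots. The reduced system is

$$
\hat H=\hat{\mathcal C}\,(\hat{\mathcal K}+\eta\varphi I)^{-1}\hat{\mathcal B}. \tag{4.4}
$$

In the *one-sided algorithm*, step 2 forms (4.4). Step 3 uses the threshold $32\varepsilon|\varphi|^2/\operatorname{Re}\varphi$ and appends both $v(t)$ and $w(t)$ to $U$. Step 4 deletes single columns of $U$.

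**Theorem 4.2.** *Suppose that $\varphi$ is a linear combination of the $\kappa_i$, that $\operatorname{Re}\mathcal K\succeq0$ and $\operatorname{Re}\varphi>0$ on $\mathcal D$, and that $\Gamma^{\rm os}<\infty$. Let $\varepsilon>0$ and $r\ge1$ satisfy $\bar\sigma^{\rm os}_{r+1}\le\varepsilon$. Then the one-sided algorithm stops after appending at most $4r\log_2(1+5r\Gamma^{\rm os}/\varepsilon)$ pairs of snapshots. The system (4.4) has the structure of (1.1), has order at most $r$, and satisfies*

$$
\|H(x)-\hat H(x)\|\le32\,\varepsilon\,\frac{|\varphi(x)|^2}{\operatorname{Re}\varphi(x)}\qquad\text{for all }x\in\mathcal D .
$$

*Furthermore, at every point where $\operatorname{Re}\mathcal K\succeq0$ and $\operatorname{Re}\varphi>0$, in $\mathcal D$ or not, we have $\operatorname{Re}(\hat{\mathcal K}+\eta\varphi I)\succ0$. If also $\mathcal C=\mathcal B^*$ there, then $\operatorname{Re}\hat H\succeq0$.*

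*Proof.* The last two statements follow from $\operatorname{Re}\hat{\mathcal K}=V_p^*(\operatorname{Re}\mathcal K)V_p\succeq0$.

Fix a node, and put $\zeta=\eta\varphi$, $\chi=|\zeta|/\operatorname{Re}\zeta\ge1$ and $R=(\hat{\mathcal K}+\zeta I)^{-1}$. Then $\|R\|\le1/\operatorname{Re}\zeta=\chi/|\zeta|$. If $y=Rg$, then $g/\zeta=\hat{\mathcal K}y/\zeta+y$, and hence

$$
\operatorname{Re}\big((\hat{\mathcal K}y)^*g/\zeta\big)\ge\|\hat{\mathcal K}y\|^2\operatorname{Re}(1/\zeta).
$$

This gives $\|R\hat{\mathcal K}\|=\|\hat{\mathcal K}R\|\le\chi$.

Let $z=R\hat{\mathcal B}b$, and let $a$ minimize $J$. From $z=R\hat{\mathcal K}a+R(\hat{\mathcal B}b-\hat{\mathcal K}a)$ we get $\|z\|^2\le2\chi^2J(a)$. Since $\hat{\mathcal B}b-\hat{\mathcal K}z=\zeta z$,

$$
J(z)=2\|z\|^2\le4\chi^2\min J .
$$

Apply Lemma 3.2 with $V^+=W^+=[U,v(t),w(t)]$. If $D$ grows by a factor of at most $8$, then $\theta_R=\theta_L\le\sqrt8$ and $q_R=q_L<3.8$. The error at the node is then at most

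$$
4\varepsilon|\varphi|\chi\sqrt{3.8+4\cdot3.8^2}<32\varepsilon|\varphi|\chi .
$$

Thus each appended pair multiplies $D$ by more than $8$, and $\Phi=\log_2D-N$ again grows by more than $1$. By Lemma 3.3, step 4 always ends with $N<16r$, so $N\le16r+1\le17r$ throughout. The rest is as in Theorem 4.1. ∎

Theorem 4.2 needs no positive lower bound on $\operatorname{Re}\mathcal K$. Its constant is therefore the same for arbitrarily light damping.

### 4.3. Note on the Parametric Case

The singular values can be estimated in advance from approximation properties of the snapshots. Choose any two inner product norms $\|\cdot\|_X$ and $\|\cdot\|_Y$ on $\mathbb C^n$. Let $d_k^v$ be the Kolmogorov $k$-width of $\{v(t)\}$ in the first norm, that is, the least worst-case distance to a subspace of dimension at most $k$. Let $d_k^w$ be the width of $\{w(t)\}$ in the second norm. Suppose that $|y^*A_iu|\le\Lambda_i\|y\|_Y\|u\|_X$, and put $\Lambda^2=\sum_i\Lambda_i^2$.

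**Corollary 4.3.** *If the snapshots are bounded, $k\ge1$ and $r=2(l+1)k$, then*

$$
\bar\sigma_{r+1}\le34(l+1)\,\Lambda\,d_k^v\,d_k^w .
$$

*Theorem 4.1 therefore applies with this $r$ to every positive $\varepsilon$ at least as large as the right-hand side.*

*Proof.* After a change of coordinates, both norms are Euclidean. For a list of $N\le17r$ nodes, $V$ is within Frobenius distance $\sqrt N\,d_k^v$ of a matrix of rank at most $k$. Removing the $k$ largest singular values of the difference gives $V=V_0+V'$, with $\operatorname{rank}V_0\le2k$ and $\|V'\|\le\sqrt{N/k}\,d_k^v$. Decompose $W$ in the same way. Then

$$
L_i=W^*A_iV_0+W_0^*A_iV'+W'^*A_iV'.
$$

In the block column, the first two terms have total rank at most $2k+2lk=r$. The third has norm at most $(N/k)\Lambda d_k^vd_k^w$. The block row is treated symmetrically. ∎

Thus a greedy algorithm that tests only the output error attains the product of the primal and dual widths, with no inf-sup constant. It does so for every pair of such norms at once.

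Step 3 requires a search over $\mathcal D$. A standard device from learning theory [1] replaces it by random sampling.

**Corollary 4.4.** *In the setting of Theorem 4.1, let $\mu$ be a probability measure on $\mathcal D$ for which all functions are measurable, and let $0<\delta,\beta<1$. In the $k$th execution of step 3, test only $\lceil\delta^{-1}\ln(k(k+1)/\beta)\rceil$ new independent points drawn from $\mu$, in all directions. Then the bound (4.1) and the bounds on the dimensions remain valid. With probability at least $1-\beta$, (4.2) holds outside a set of measure at most $\delta$.*

*Proof.* Every appended node still violates the threshold, so the counting argument is unchanged. A model that violates (4.2) on a set of measure larger than $\delta$ passes the $k$th test with probability at most $\beta/(k(k+1))$. These bounds sum to $\beta$. ∎

The total number of samples is of order $(r/\delta)\log(2+r\Gamma/\varepsilon)$, up to a further logarithm. The number of parameters enters only through $r$ and $\Gamma$.

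## 5. Randomized Projections

In [4], the points are prescribed and the reduced system is a Petrov-Galerkin projection. We now keep both features and replace the singular vectors by random vectors. The bound that results resembles that of balanced truncation.

**Theorem 5.1.** *Let $t_j=(x_j,b_j,c_j)$, $j=1,\dots,N$, be any nodes, and let $X,Y\in\mathbb C^{N\times r}$ be independent Gaussian matrices. Project (1.1) with $V_p=VX$ and $W_p=WY$, and put $\hat H=\hat{\mathcal C}\hat{\mathcal K}^\dagger\hat{\mathcal B}$. Then, for $0\le k<r$,*

$$
\mathbb E\sum_{j=1}^N\frac{|c_j^*(H(x_j)-\hat H(x_j))b_j|}{\|\kappa(x_j)\|}\le6\,\frac{r+k}{r-k}\sum_{j>k}\sigma_j(V,W).
$$

*Almost surely, for each $j$, either $\hat{\mathcal K}(x_j)$ is invertible or the $j$th error is zero.*

The error at a node will turn out to be one entry of the error of a generalized Nyström approximation. The analyses in [16, 8] take $Y$ with more columns than $X$. A Petrov-Galerkin projection needs equal numbers, and then the error has infinite variance in general. We estimate its first moment using two lemmas.

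**Lemma 5.2.** *Let $Z\in\mathbb C^{N\times r}$ have rank $r$, let $P$ be the orthogonal projector onto its range, and let $Y\in\mathbb C^{N\times r}$ be Gaussian. For fixed vectors $d,y$, the variable $d^*(I-Z(Y^*Z)^{-1}Y^*)y$ has the law of*

$$
d^*(I-P)y+\|Pd\|\,\|(I-P)y\|\,\xi,
$$

*where $\mathbb P(|\xi|>u)=1/(1+u^2)$, $\mathbb E\xi=0$ and $\mathbb E|\xi|=\pi/2$.*

*Proof.* We may assume that $Z$ has orthonormal columns. The variable equals

$$
d^*(I-P)y-(Z^*d)^*(Y^*Z)^{-1}Y^*(I-P)y .
$$

Here $Z_1=Y^*Z$ is Gaussian, and $Y^*(I-P)y$ is $\|(I-P)y\|$ times an independent Gaussian vector $g$. By unitary invariance, we may take $Z^*d=\|Pd\|e_1$. Choose a unit vector $\mathbf n$ that is orthogonal to the last $r-1$ columns of $Z_1$ and depends only on them. Then $e_1^*Z_1^{-1}g=\mathbf n^*g/\mathbf n^*Z_1e_1$. This is a quotient of two independent standard complex normal variables, which is symmetric and has the stated properties. ∎

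**Lemma 5.3.** *Let $L\in\mathbb C^{N\times N}$ have singular values $s_1\ge s_2\ge\cdots$. Let $0\le k<r$ and $\vartheta\ge\sum_{j>k}s_j$, and put $\lambda=2\vartheta/(r-k)$ and $\psi(u)=\min(\sqrt u,\lambda)$. For independent Gaussian $X,Y\in\mathbb C^{N\times r}$, the matrix $E=L-LX(Y^*LX)^\dagger Y^*L$ satisfies*

$$
\mathbb E|d^*Ea|\le(1+\pi)\,\big(d^*\psi(LL^*)d\big)^{1/2}\big(a^*\psi(L^*L)a\big)^{1/2}
$$

*for all vectors $d,a$.*

*Proof.* Suppose first that $\operatorname{rank}L\le r$, and take a full-rank factorization $L=FG$. Almost surely, $Y^*F$ has full column rank and $GX$ has full row rank. Then $(Y^*LX)^\dagger=(GX)^\dagger(Y^*F)^\dagger$, and $E=0$.

Otherwise $Y^*LX$ is almost surely invertible. By unitary invariance, let $L=\Sigma=\operatorname{diag}(s_j)$. Let $P$ be the orthogonal projector onto the range of $\Sigma X$. By Lemma 5.2, conditionally on $X$,

$$
d^*Ea\ \sim\ d^*(I-P)\Sigma a+\varrho\,\xi,\qquad\varrho=\|Pd\|\,\|(I-P)\Sigma a\| . \tag{5.1}
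$$

*Step 1.* Put $\nu_j^2=\mathbb E\|(I-P)\Sigma e_j\|^2=s_j^2\,\mathbb E(1-P_{jj})$. We claim that $\nu_j\le\min(s_j,\lambda)$. The bound by $s_j$ is clear. Let $h=k+\lfloor(r-k)/2\rfloor$. Then $s_{h+1}\le\vartheta/(h-k+1)\le\lambda$, which settles the case $j>h$.

For $j\le h$ we argue as in [12]. Split $X$ into its first $h$ rows $X_1$ and the remaining rows $X_2$, and let $\Sigma_2$ be the trailing block of $\Sigma$. Comparison with the vector $\Sigma XX_1^\dagger e_j$ gives

$$
\nu_j^2\le\mathbb E\|\Sigma_2X_2X_1^\dagger e_j\|^2=\mathbb E\|X_1^\dagger e_j\|^2\sum_{i>h}s_i^2 .
$$

The number $\|X_1^\dagger e_j\|^{-2}$ is the squared distance of the $j$th row of $X_1$ from the span of the other rows. It is Gamma distributed with shape $r-h+1$, so $\mathbb E\|X_1^\dagger e_j\|^2=1/(r-h)$. Hence $\nu_j^2\le\lambda\vartheta/(r-h)\le\lambda^2$.

*Step 2.* Put $m_{ij}=s_j^2\,\mathbb E[P_{ii}(1-P_{jj})]$, so that $m_{ij}\le\nu_j^2$. This is $\mathbb E\varrho^2$ for $d=e_i$ and $a=e_j$. In (5.1), both $\varrho$ and the first term are bounded. The tail of $\xi$ therefore gives

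$$
m_{ij}=\lim_{u\to\infty}u^2\,\mathbb P(|E_{ij}|>u).
$$

Exchanging $X$ and $Y$ turns $E$ into $E^*$. Thus $m_{ij}=m_{ji}$, and consequently $m_{ij}\le\nu_i\nu_j$.

*Step 3.* Put $\Delta=(\sum_i\nu_i|d_i|^2)^{1/2}(\sum_j\nu_j|a_j|^2)^{1/2}$. Let $\Omega$ be diagonal with independent uniform phases. Replacing $X$ by $\Omega X$ preserves its law and replaces $P$ by $\Omega P\Omega^*$. Averaging first over $\Omega$, and using the Cauchy-Schwarz inequality twice, we get

$$
\mathbb E\varrho\le\mathbb E\Big[\Big(\sum_iP_{ii}|d_i|^2\Big)^{1/2}\Big(\sum_j(1-P_{jj})s_j^2|a_j|^2\Big)^{1/2}\Big]\le\Big(\sum_{i,j}m_{ij}|d_i|^2|a_j|^2\Big)^{1/2}\le\Delta .
$$

The same invariance shows that $\mathbb E(I-P)\Sigma$ is diagonal. Its entries are $s_j\mathbb E(1-P_{jj})\le\nu_j$.

Let $S=d^*Ea$, and write $\mathbb E_X,\mathbb E_Y$ for integration over one of the two matrices. By (5.1), $|\mathbb ES|\le\Delta$ and $\mathbb E|S-\mathbb E_YS|\le\frac\pi2\Delta$. By symmetry, $\mathbb E|S-\mathbb E_XS|\le\frac\pi2\Delta$. Jensen's inequality gives

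$$
\mathbb E|\mathbb E_YS-\mathbb ES|=\mathbb E\,|\mathbb E_Y(S-\mathbb E_XS)|\le\tfrac\pi2\Delta .
$$

Hence $\mathbb E|S|\le(1+\pi)\Delta$, and Step 1 completes the proof. ∎

*Proof of Theorem 5.1.* Fix $j$ and put $L=W^*\mathcal K(x_j)V/\|\kappa(x_j)\|$. At $x_j$ we have

$$
W^*\mathcal Bb_j=W^*\mathcal KVe_j,\qquad c_j^*\mathcal CV=e_j^*W^*\mathcal KV,\qquad c_j^*Hb_j=e_j^*W^*\mathcal KVe_j .
$$

So the $j$th summand is $|E_{jj}|$, with $E$ as in Lemma 5.3. The two cases at the start of the proof of that lemma give the last assertion of the theorem.

By the Cauchy-Schwarz inequality, $L^*L\preceq G_R$ and $LL^*\preceq G_L$. We may therefore take $\vartheta=\sum_{i>k}\sigma_i(V,W)$ for every $j$. If $\vartheta=0$, all errors vanish. Otherwise, the function $\omega(u)=\lambda\sqrt{u/(u+\lambda^2)}$ is a composition of operator monotone functions, and $\omega\le\psi\le\sqrt2\,\omega$. Hence $\psi(L^*L)\preceq\sqrt2\,\psi(G_R)$ and $\psi(LL^*)\preceq\sqrt2\,\psi(G_L)$. Lemma 5.3 gives

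$$
\mathbb E|E_{jj}|\le\sqrt2(1+\pi)\sqrt{\psi(G_L)_{jj}\,\psi(G_R)_{jj}} .
$$

The two matrices on the right do not depend on $j$. Each has trace at most $k\lambda+\vartheta=\frac{r+k}{r-k}\vartheta$. Summing over $j$ and using $\sqrt2(1+\pi)<6$ proves the bound. ∎

Randomization also removes the conjugates from (3.2). The proof of Theorem 4.1 counts steps using only that each appended node multiplies $D$ by more than $4$. We may thus use this condition as the test in step 3, with the same bounds. We call the resulting list *saturated*.

**Corollary 5.4.** *In the setting of Theorem 4.1, let $\varphi$ be a linear combination of the $\kappa_i$, and form (2.2) from a saturated list. Let $Y_1\in\mathbb C^{r_L\times r_R}$ and $Y_2\in\mathbb C^{r_R\times r_R}$ be independent and Gaussian. Then*

$$
\tilde H=\hat{\mathcal C}\,(Y_1^*\hat{\mathcal K}+\eta\varphi Y_2^*)^{-1}Y_1^*\hat{\mathcal B}
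$$

*has the structure of (1.1) and order at most $r$. For every $x\in\mathcal D$ and all unit vectors $b,c$,*

$$
\mathbb E|c^*(H(x)-\tilde H(x))b|\le26\,\varepsilon\,|\varphi(x)| .
$$

*Proof.* If $r_R=0$, then $\tilde H=\hat H=0$. Otherwise, put $\zeta=\eta\varphi$ and

$$
Y=\begin{bmatrix}Y_1\\Y_2\end{bmatrix},\qquad Z=\begin{bmatrix}\hat{\mathcal K}/\zeta\\I\end{bmatrix},\qquad y=\begin{bmatrix}\hat{\mathcal B}b/\zeta\\0\end{bmatrix}.
$$

Then $J(z)=\|y-Zz\|^2$, and the state of $\tilde H$ is $z=(Y^*Z)^{-1}Y^*y$. By (3.4) and (3.5), the error is $f^*\mathcal Kv+\tilde d^*(y-Zz)$ for a fixed vector $\tilde d$ with $\|\tilde d\|\le|\zeta|\sqrt{q_L}$. By Lemma 5.2, it has the law of the error of (3.2) plus $\varrho\xi$, where $\varrho\le|\zeta|\sqrt{q_Lq_R}$. Saturation gives (4.3) at every node. The mean modulus is therefore at most $(13+\frac\pi2\cdot\frac{33}4)\varepsilon|\varphi|<26\varepsilon|\varphi|$. ∎

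## 6. Examples

We check the hypotheses for the structures considered in [4], and then show that stability cannot be guaranteed in general. The discussion is analytic, and the reduced matrices may be complex.

### 6.1. Parametric, Fractional and Time-Delay Systems

Let $s$ be imaginary and the parameters real. On a bounded domain, take $\varphi$ constant.

For first- and second-order parametric systems, each $\kappa_i$ is real or purely imaginary. For the fractional Maxwell equations on a band of positive frequencies, $\overline{s^{-1/2}}=\mathrm i\,s^{-1/2}$. In both cases Remark 3.1 applies with $u=1$, provided that the constants lie in $\mathcal S$. For fading memory, $\mathcal S$ is spanned by $s$, $1$ and $1/(s+\gamma)$, and we take $u=(\gamma-s)/(\gamma+s)$. Theorem 4.1 then gives structured realizations of order at most $2r$.

For one delay, the second block row in (3.2) contains $e^{s\tau}y$, where $y$ is the second block of unknowns. We replace this term by a new unknown $y'$ and add the equation $e^{-s\tau}y'-y=0$. This gives a descriptor system with the original functions and order at most $3r$.

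### 6.2. Dissipative Systems on the Whole Imaginary Axis

Let $\mathcal K=sE-A-e^{-s\tau}A_\tau$, with constant $\mathcal B$ and $\mathcal C$. Suppose that $E\succ0$, that $\operatorname{Re}(A+zA_\tau)\preceq0$ for $|z|\le1$, and that there is no imaginary characteristic root. The time-delay benchmark in [4] is of this kind.

Take $\mathcal D=\mathrm i\mathbb R$, $\varphi=s+\sqrt2$, and the weight $\rho^2=|\varphi|^2/\operatorname{Re}\varphi$. The weighted snapshots are bounded because $\mathcal K^{-1}=O(1/|s|)$. If $\varepsilon>0$ is at least the weighted value of $\bar\sigma^{\rm os}_{r+1}$, Theorem 4.2 gives an exponentially stable retarded system of order at most $r$ with

$$
\|H-\hat H\|_{\mathcal H_\infty}\le32\,\varepsilon .
$$

The same $\varphi$ and $\rho$ give this bound for the heat equation with fading memory, where $\mathcal K=sI-(1-\frac1{s+\gamma})A$ with $A=A^*\prec0$ and $\gamma>1$. For an asymptotically stable mechanical system with velocity output, take $\mathcal K=sA_1+A_2+A_3/s$, where $A_1,A_3\succ0$ and $\operatorname{Re}A_2\succeq0$. The same argument then applies with $\varphi=s+2+1/s$ on $\mathrm i\mathbb R\setminus\{0\}$.

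### 6.3. Time-Delay Systems without Stable Reduced-Order Systems

Theorem 4.2 uses dissipativity and one-sided singular values. Stability of the original system and small two-sided singular values are not enough.

**Theorem 6.1.** *Let $\kappa=(s,1,e^{-s})$ and $\mathcal D=\mathrm i[-1,1]$. There are exponentially stable single-input single-output retarded systems $H_1,H_2,\dots$, with constant $\mathcal B$ and $\mathcal C$, for which $\bar\sigma_4\to0$ while, for every fixed $R$,*

$$
\liminf_{\nu\to\infty}\ \inf_{\hat H}\ \sup_{s\in\mathcal D}|H_\nu(s)-\hat H(s)|>0 .
$$

*The infimum is over all systems $\hat C(s\hat A_1+\hat A_2+e^{-s}\hat A_3)^{-1}\hat B$ of order at most $R$ whose determinant has no zero with $\operatorname{Re}s>0$.*

*Proof.* Put

$$
h=\frac1{s+1},\qquad u=1-e^{1-s},\qquad f=\frac{hu}{s-1},\qquad H_*=(s-1)f^2 .
$$

The function $(s+1)f$ is entire. By Runge's theorem, there are strictly proper rational functions $g_\nu$, with $-1$ as their only pole, that converge to $f$ uniformly on $|s-1|\le3/2$. This disc contains $\mathcal D$ in its interior.

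Write $g=g_\nu=\mathbf c^T(sI-F)^{-1}\mathbf b$, where $F$ has only the eigenvalue $-1$. Define

$$
K_0=\begin{bmatrix}s+1&0\\0&sI-F\end{bmatrix},\quad B_0=\begin{bmatrix}1\\\mathbf b\end{bmatrix},\quad C_0=\begin{bmatrix}1&0\\0&\mathbf c^T\end{bmatrix},\quad Q=\begin{bmatrix}0&u\\u&1-s\end{bmatrix},
$$

so that $G:=C_0K_0^{-1}B_0=(h,g)^T$. The $\nu$th system is

$$
\mathcal K=\begin{bmatrix}-C_0^TQC_0&K_0^T\\K_0&0\end{bmatrix},\qquad \mathcal B=\mathcal C^T=\begin{bmatrix}0\\B_0\end{bmatrix}.
$$

The coefficient of $s$ is invertible and $\det\mathcal K=\pm(s+1)^n$. The system is therefore retarded and exponentially stable. Unimodular directions do not affect singular values, so we take $b=c=1$. Then

$$
v=\begin{bmatrix}K_0^{-1}B_0\\K_0^{-T}C_0^TQG\end{bmatrix},\qquad w=\bar v,\qquad QG=\begin{bmatrix}ug\\\delta\end{bmatrix},\qquad\delta=(s-1)(f-g).
$$

In particular, $H_\nu=G^TQG=H_*-(s-1)(f-g)^2$ tends to $H_*$ uniformly on $\mathcal D$.

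We next estimate the singular values. For $s,s'\in\mathcal D$ and $z\in\mathbb C$, the resolvent identity gives

$$
\begin{aligned}
w(s)^*\mathcal K(z)v(s')={}&-G(s)^TQ(z)G(s')+(z+1)h(s)h(s')\big[(ug)(s)+(ug)(s')\big]\\
&+\delta(s)\Psi(s,s')+\delta(s')\Psi(s',s),
\end{aligned}
$$

where $\Psi(s,s')=g(s')-(z-s)g[s,s']$ and $g[s,s']$ is the divided difference. By Cauchy's estimate, $g[s,s']$ is bounded on $\mathcal D^2$ uniformly in $\nu$. Also, $\delta\to0$ uniformly.

Compare the coefficients of $z$, $1$ and $e^{-z}$. Each $w(s)^*A_iv(s')$ is a bilinear form in the vectors $(h,g,hug)(s)$ and $(h,g,hug)(s')$, plus a remainder that tends to zero uniformly. For lists of bounded length, both DROP matrices are thus uniformly close to matrices of rank at most three. Hence $\bar\sigma_4\to0$.

It remains to show that $H_*$ is not a uniform limit on $\mathcal D$ of admissible systems of order at most $R$. Suppose that it is. Write these systems as $q_j(s,e^{-s})/p_j(s,e^{-s})$, where $p_j,q_j$ are polynomials of degree at most $R$, and $p_j(s,e^{-s})$ is a nonzero multiple of the determinant. Normalize the joint coefficient vectors to length one, and pass to a subsequence with limit $(p,q)\ne(0,0)$.

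Then $q(s,e^{-s})=H_*(s)\,p(s,e^{-s})$ on $\mathcal D$, and hence identically. Since $s$ and $e^{-s}$ are algebraically independent,

$$
(s-1)(s+1)^2q(s,y)=(1-\mathrm e\,y)^2\,p(s,y)
$$

as polynomials in $s$ and $y$. Thus $p\neq0$, and $s-1$ divides $p$. The entire function $p(s,e^{-s})$ is therefore nonzero and vanishes at $s=1$. By Hurwitz's theorem, $p_j(s,e^{-s})$ has a zero near $1$ for large $j$. This contradicts admissibility. ∎

Consequently, there are no functions $R(r)$ and $C(r)$ such that every stable system with one delay has a stable reduced system of the same structure, of order at most $R(r)$ and error at most $C(r)\bar\sigma_{r+1}$ on $\mathcal D$. This holds however the reduced system is constructed.

## 7. Conclusions

We have shown that the singular values computed by DROP control the error once the reduced equations are regularized. For bounded snapshots, fewer than $16r$ greedily chosen points give a uniform error within an absolute constant of $\bar\sigma_{r+1}|\varphi|$. For dissipative systems, a one-sided version also preserves structure and dissipativity, with a bound in the one-sided singular values. For prescribed points, a random Petrov-Galerkin projection satisfies a bound in expectation at those points. For general stable delay systems, the two-sided bound is incompatible with stability of the reduced system.

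Several questions remain. We have not optimized the constants or tested the algorithms numerically. Step 3 evaluates the full model, and it would be useful to combine it with residual indicators such as those of [19] while keeping the guarantee. It is also open whether stable reduced delay systems can always be obtained if the order may grow logarithmically with the accuracy and with the inverse stability margin.

## References

[1] D. Angluin, *Queries and concept learning*, Machine Learning, 2 (1988), pp. 319–342.

[2] C. Beattie and S. Gugercin, *Interpolatory projection methods for structure-preserving model reduction*, Systems Control Lett., 58 (2009), pp. 225–232.

[3] F. Bělík, Y. Chen, and A. Narayan, *Greedy rational approximation for frequency-domain model reduction of parametric LTI systems*, arXiv:2512.23814.

[4] P. Benner, P. Goyal, and I. Pontes Duff, *Identification of dominant subspaces for linear structured parametric systems and model reduction*, arXiv:1910.13945.

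[5] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal., 43 (2011), pp. 1457–1472.

[6] T. Breiten, *Structure-preserving model reduction for integro-differential equations*, SIAM J. Control Optim., 54 (2016), pp. 2992–3015.

[7] W. Dahmen, C. Plesken, and G. Welper, *Double greedy algorithms: reduced basis methods for transport dominated problems*, ESAIM Math. Model. Numer. Anal., 48 (2014), pp. 623–663.

[8] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096.

[9] L. Feng, A. C. Antoulas, and P. Benner, *Some a posteriori error bounds for reduced-order modelling of (non-)parametrized linear systems*, ESAIM Math. Model. Numer. Anal., 51 (2017), pp. 2127–2158.

[10] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984), pp. 1115–1193.

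[11] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., 261 (1997), pp. 1–21.

[12] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[13] E. Jarlebring, T. Damm, and W. Michiels, *Model reduction of time-delay systems using position balancing and delay Lyapunov equations*, Math. Control Signals Systems, 25 (2013), pp. 147–166.

[14] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, *Combinatorial algorithms for optimal design*, in Proc. Conference on Learning Theory, 2019.

[15] A. J. Mayo and A. C. Antoulas, *A framework for the solution of the generalized realization problem*, Linear Algebra Appl., 425 (2007), pp. 634–662.

[16] Y. Nakatsukasa, *Fast and stable randomized low-rank matrix approximation*, arXiv:2009.11392.

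[17] A. I. Osinsky and N. L. Zamarashkin, *Pseudo-skeleton approximations with better accuracy estimates*, Linear Algebra Appl., 537 (2018), pp. 221–249.

[18] D. Pradovera, *Toward a certified greedy Loewner framework with minimal sampling*, arXiv:2303.01015.

[19] C. Reddig, P. Goyal, I. Pontes Duff, and P. Benner, *Active sampling of interpolation points to identify dominant subspaces for model reduction*, arXiv:2409.03892.

[20] T. Reis and T. Stykel, *Balanced truncation model reduction of second-order systems*, Math. Comput. Model. Dyn. Syst., 14 (2008), pp. 391–406.
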